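# Exact Equivariant Representation of Operators with an Optimal Number of Fixed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant model can express non-equivariant operators if some of its inputs are held fixed. For operators on a Hilbert space, the known guarantee is approximate, assumes Hölder continuity and compactness, and uses a number of fixed inputs that grows super-exponentially with the truncation level. We show that, for a Lie group of dimension $d$ with finitely many components, $\lfloor(1+\sqrt{1+8d})/2\rfloor$ generic fixed inputs represent *every* continuous operator *exactly*. The group need not be compact, the same inputs serve all operators, and the number is optimal for every $d$. For arbitrary groups, we characterise the inputs that represent all completely continuous operators. We also determine the best approximation error attainable with any given inputs, up to a factor of $\sqrt2$, from the equivariance defect of the target.

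## 1 Introduction

Symmetries in real data are usually imperfect. A convenient way to relax an equivariant architecture is to give it extra inputs that do not move when the data are transformed. An operator $T$ is then modelled as $E(\,\cdot\,,t_1,\dots,t_k)$, where $E$ is equivariant in all its arguments jointly. This raises two questions: which operators have this form, and how large must $k$ be?

Ashman et al. (2024) prove that Hölder operators satisfying a compactness condition can be approximated in this way as $k\to\infty$. They ask how $k$ depends on $T$, and suggest that the answer may involve the defect $\|T(gu)-gT(u)\|$. Goel et al. (2026) and Michaeli et al. (2026) obtain universal approximation from a fixed input with trivial stabiliser. Their results require a compact group and a compact domain, and they assume that such an input is available. Neither compactness assumption covers Euclidean motions acting on a function space, and for non-compact groups a trivial stabiliser is not sufficient (Section 5.3).

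Our contributions are the following.

1. **An optimal exact representation (Theorem 4, the main result).** For a Lie group of dimension $d$ with finitely many components, a generic tuple $t$ of
$$\kappa(d)=\max\Big\{n\ge1:\tbinom n2\le d\Big\}=\Big\lfloor\tfrac{1+\sqrt{1+8d}}2\Big\rfloor$$
inputs gives $T=E(\,\cdot\,,t)$ on the whole space for every continuous $T$. With one input fewer, it can be impossible to do better than the zero operator.
2. **Arbitrary groups (Theorems 2 and 3).** At truncation level $n$, the worst-case number of inputs is exactly $n$. We also give a necessary and sufficient condition for one finite tuple to work at all levels. Under the basis condition of Ashman et al., one input suffices.
3. **Dependence on the target (Theorem 5).** The best error with inputs $t$ lies between $1/2$ and $1/\sqrt2$ times the defect of $T$ over the group elements that almost fix $t$. Both constants are sharp.

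## 2 Background

Let $\mathbb H$ be a real separable Hilbert space with orthonormal basis $(e_i)$, and let $P_n$ project onto $\operatorname{span}\{e_1,\dots,e_n\}$. Complex spaces are regarded as real. Finite dimension is allowed, with $e_i=0$ for $i>\dim\mathbb H$. Fix $M>0$ and write $\|T\|_M=\sup_{\|u\|\le M}\|T(u)\|$. Operators need not be linear. An operator is *completely continuous* if it maps weakly convergent sequences to norm-convergent sequences.

### 2.1 Equivariant Operators with Fixed Inputs

A group $G$ acts on $\mathbb H$ by linear isometries, and on $\mathbb H^k$ coordinatewise. We use the same symbol for a group element and the operator it induces. Let $\mathcal E_k$ be the set of continuous maps $E\colon\mathbb H\times\mathbb H^k\to\mathbb H$ with $E(gu,gs)=gE(u,s)$ for all $g,u,s$.

**Definition 1** (Representation). A tuple $t\in\mathbb H^k$ *represents* $T\colon\mathbb H\to\mathbb H$ if there is $E\in\mathcal E_k$ with $T(u)=E(u,t)$ for all $u\in\mathbb H$.

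The result that we improve is the following.

**Theorem 1** (Theorem 3 of Ashman et al., 2024). *Let $T$ be Hölder with $\|T-P_nTP_n\|\to0$, and assume $(\ast)$: every $P_n\mathbb H$ is $G$-invariant. Then there are integers $k_n$, maps $E_n\in\mathcal E_{k_n}$ and vectors $t_i$ with $\|T-E_n(\,\cdot\,,t_1,\dots,t_{k_n})\|_M\to0$. Without $(\ast)$, this holds if $P_n$ is applied to the first argument of $E_n$.*

Their construction has $k_n=2(1+2\lceil\sqrt{2n}M/h\rceil)^n$, where $h$ is a mesh size. We read $\|T-P_nTP_n\|\to0$ as uniform convergence on bounded sets. For continuous $T$ this implies complete continuity, because each $P_nTP_n$ is completely continuous and weakly convergent sequences are bounded.

### 2.2 The Weak Closure of a Group

Let $\mathcal S$ be the closure of $G$ in the weak operator topology. It is a compact metrisable set of linear contractions, closed under products and adjoints. For $t\in\mathbb H^k$, put $\mathcal S_t=\{A\in\mathcal S:At=t\}$. We use two elementary facts throughout.

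- For a contraction $A$, the conditions $Av=v$, $A^*v=v$ and $\langle Av,v\rangle=\|v\|^2$ are equivalent.
- If $v_n\to v$ weakly and $\limsup\|v_n\|\le\|v\|$, then $v_n\to v$ in norm.

**Definition 2** (Rigidity). A tuple $t$ is *rigid* if $g_nt\to t$ implies $g_nv\to v$ for every $v\in\mathbb H$.

**Proposition 1.** *A tuple $t$ is rigid if and only if $\mathcal S_t=\{I\}$.*

*Proof.* If $g_n\to A$ weakly and $At=t$, then $g_nt\to t$, so rigidity gives $A=I$. Conversely, if $g_nt\to t$, every weak cluster point of $(g_n)$ lies in $\mathcal S_t$. When $\mathcal S_t=\{I\}$, it follows that $g_n\to I$ weakly, hence strongly. ∎

## 3 Exact Equivariant Representation of Non-Equivariant Operators

We begin with a short argument that works for every group and contains the formula used later: the fixed inputs define a frame, and $T$ is evaluated in that frame. We then show that a few inputs can determine a frame for the whole space.

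**Theorem 2** (The number of inputs at truncation level $n$).

1. *For every $G$ and every continuous $T$, the tuple $(e_1,\dots,e_n)$ represents $P_nTP_n$.*
2. *Let $n\le\dim\mathbb H$, and suppose $G$ contains the reflection $I-2v\langle v,\cdot\rangle$ for every unit $v\in P_n\mathbb H$. There is a Hölder operator $T=P_nTP_n$ with $\|T\|_M=1$ such that $\|T-E(\,\cdot\,,t)\|_M\ge1$ for all $k<n$, $t\in\mathbb H^k$ and $E\in\mathcal E_k$.*

*Proof.* (1) For $s\in\mathbb H^n$, put $V_s=\sum_{i\le n}s_i\langle e_i,\cdot\rangle$ and
$$E(u,s)=V_s\,T(V_s^*u).\tag{1}$$
This map is continuous, and it is equivariant because $V_{gs}=gV_s$. At $s=(e_1,\dots,e_n)$ we have $V_s=P_n$.

(2) For $n\ge2$, let $\gamma$ be a Hölder map from $[0,M]$ onto the unit sphere of $P_n\mathbb H$, such as a Hilbert curve followed by spherical coordinates. Extend $\gamma$ by a constant beyond $M$, and set $T(u)=\gamma(\|P_nu\|)$. Since $k<n$, some unit $v\in P_n\mathbb H$ is orthogonal to all the $t_i$. Choose $u\in P_n\mathbb H$ with $u\perp v$, $\|u\|\le M$ and $T(u)=v$. The reflection along $v$ fixes $(u,t)$, so it fixes $E(u,t)$. Hence $E(u,t)\perp v$, and the error at $u$ is at least $1$. For $n=1$, use $T\equiv e_1$, $v=e_1$ and $u=0$. ∎

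Thus Theorem 1 holds with $k_n=n$, without Hölder continuity, without $(\ast)$, and without projecting the input. Next we determine when $k_n$ can remain bounded. One test operator decides this:
$$T_\star(u)=e_1+\sum_{i\ge1}2^{-i}\langle u,e_i\rangle e_{i+1}.$$
It is Lipschitz and satisfies the compactness condition of Theorem 1.

**Theorem 3** (Characterisation of universal fixed inputs). *For any group $G$ and any $t\in\mathbb H^k$, the following are equivalent.*

1. *The tuple $t$ is rigid.*
2. *The tuple $t$ represents every completely continuous operator.*
3. *$\inf_{E\in\mathcal E_k}\|T_\star-E(\,\cdot\,,t)\|_M=0$.*

*If every isometry in $\mathcal S$ is surjective, then a rigid tuple represents every continuous operator.*

The proof is in Appendix B. It remains to find short rigid tuples. This is not a finite-dimensional problem even for Lie groups: already for $G=\mathbb R$, the set $\mathcal S$ can contain an infinite-dimensional torus. Our main result shows that the length is nevertheless controlled by $G$ alone.

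**Theorem 4** (Exact representation with an optimal number of inputs). *Let $G$ be a Lie group of dimension $d$ with finitely many connected components, and suppose $g\mapsto gv$ is continuous for every $v\in\mathbb H$.*

1. *For every $k\ge\kappa(d)$, there is a dense $G_\delta$ set of tuples $t\in\mathbb H^k$, each of which represents every continuous operator $T\colon\mathbb H\to\mathbb H$.*
2. *The same holds for every $k\ge\max\{3,\kappa(c)\}$, where $c$ is the largest dimension of a compact semisimple quotient of the Lie algebra of $G$.*
3. *For every $d\ge0$ and every infinite-dimensional $\mathbb H$, there are a faithful action of a compact Lie group of dimension $d$ and a Hölder operator $T=P_{\kappa(d)}TP_{\kappa(d)}$ such that*
$$\|T-E(\,\cdot\,,t)\|_M\ge\|T\|_M=1\qquad\text{for all }k<\kappa(d),\ t\in\mathbb H^k,\ E\in\mathcal E_k.$$

The proof is in Appendix C. By part 2, three inputs suffice for every connected solvable Lie group and for the Lorentz and Poincaré groups. For the Euclidean group of $\mathbb R^m$ with $m\ge3$, $m$ inputs suffice in every representation. The assumption on components cannot be dropped (Section 5.3).

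**Corollary 1** (Commuting symmetries). *If the elements of an arbitrary group $G$ act by commuting operators, then a single vector represents every continuous operator. This applies whenever $(\ast)$ holds.*

*Proof.* The set $\mathcal S$ is commutative, so Lemma 3 in Appendix C gives a rigid vector. An isometry $V\in\mathcal S$ satisfies $VV^*=V^*V=I$, so the last part of Theorem 3 applies. Under $(\ast)$, each line spanned by a basis vector is invariant, so $G$ acts diagonally. ∎

Finally, we quantify the error when $t$ need not be rigid. Define
$$\Delta_\delta(T;t)=\sup\big\{\|T(gu)-gT(u)\|:\ \|u\|\le M,\ g\in G,\ \|gt-t\|\le\delta\big\}$$
and $\Delta(T;t)=\lim_{\delta\downarrow0}\Delta_\delta(T;t)$. Let $\operatorname{err}(T;t)$ be the infimum of $\|T-E(\,\cdot\,,t)\|_M$ over those $E\in\mathcal E_k$ that are uniformly continuous on bounded sets.

**Theorem 5** (Approximation error from the equivariance defect). *Let $G$ be any group, and let $T$ be uniformly continuous on the ball of radius $M$. For every $t\in\mathbb H^k$,*
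$$\tfrac12\,\Delta(T;t)\le\operatorname{err}(T;t)\le\tfrac1{\sqrt2}\,\Delta(T;t).$$
*Neither constant can be improved.*

The proof is in Appendix D. Let $N(\eta)$ be the least $k$, possibly infinite, for which some $t\in\mathbb H^k$ has $\Delta(T;t)<\eta$. The least number of inputs achieving $\operatorname{err}<\varepsilon$ then lies between $N(2\varepsilon)$ and $N(\sqrt2\,\varepsilon)$. This confirms the suggestion of Ashman et al. (2024), with the defect restricted to the group elements that almost fix the inputs.

### 3.1 Consequences for Approximately Equivariant Neural Processes

The neural processes of Ashman et al. (2024) pass fixed inputs to an equivariant decoder, and set them to zero to recover equivariant predictions. Exact representation is compatible with this. If $T=E(\,\cdot\,,t)$ with $t\ne0$, and $T_0$ is any continuous equivariant operator, then
$$\widetilde E(u,s)=T_0(u)+\frac{\|s\|}{\|t\|}\big(E(u,s)-T_0(u)\big)$$
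belongs to $\mathcal E_k$. It gives $T$ at $s=t$ and $T_0$ at $s=0$.

For translation symmetry, Corollary 1 shows that the expressivity of unrestricted continuous decoders is already maximal at $k=1$. Any benefit of further inputs must therefore come from the architecture or its training. This is consistent with the ablations of Ashman et al., in which the first input gives most of the gain.

## 4 Related Work

**Symmetry breaking through extra inputs.** Positional encodings make transformers universal (Yun et al., 2020), and Smidt et al. (2021) learn symmetry-breaking inputs to Euclidean networks. Apart from Theorem 1, the closest results are Theorem 2 of Goel et al. (2026) and Proposition 4.1 of Michaeli et al. (2026). The former also treats non-trivial stabilisers. For compact groups, rigidity reduces to the trivial-stabiliser condition used there. Formula (1) is a form of canonicalisation (Kaba et al., 2023), and in Theorem 2 it is an instance of the inner-product parametrisation of Villar et al. (2021). Without fixed inputs, equivariance defects have been related to approximation errors by Wang et al. (2022) and Berndt and Stühmer (2026).

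**Equivariant extension.** The Tietze–Gleason theorem extends equivariant maps by averaging over a compact group (Gleason, 1950). Cavagnari et al. (2023) extend Lipschitz maps equivariantly under groups of Hilbert space isometries. We need a version for continuous maps. We obtain it by combining Chebyshev centres with the weights in the extension formula of Hausdorff (1919).

**Stabilisers and weak closures.** The least length of a rigid tuple is a topological analogue of base size (Burness et al., 2017). For compact Lie groups, chains of connected subgroups were studied by Burness et al. (2018). The use of weak closures follows de Leeuw and Glicksberg (1961). Our proof of Theorem 4 adapts three classical ideas: separating vectors for commutative operator algebras, the triviality of the slice representation at a principal orbit (Bredon, 1972), and Mautner's conjugation argument (Moore, 1980). Step 3 of that proof is related to Ruppert's theorem that idempotents in semigroup compactifications of connected locally compact groups are central (Ruppert, 1984), which we do not use.

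## 5 Examples

### 5.1 Gaussian Kernel Embeddings

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\psi(x,y)=e^{-|x-y|^2}$ on $\mathbb R^m$, with the Euclidean group $G$ acting by $gf=f\circ g^{-1}$. As $g\to\infty$ we have $\psi(gx,y)\to0$, so $g\to0$ weakly. Hence $\mathcal S=G\cup\{0\}$.

Take affinely independent points $x_0,\dots,x_m$ and put $t=\sum_j(j+1)\psi(\,\cdot\,,x_j)$. Distinct translates of a Gaussian are linearly independent, so a motion fixing $t$ fixes each $x_j$ and is the identity. By Theorem 3, this one explicit function represents every continuous operator.

### 5.2 Measure-Preserving Symmetries

Let $\mathbb H=L^2(\mathcal X,\mu)$, with $\mathcal X$ standard Borel and $\mu$ $\sigma$-finite. Let $G$ be any group of measure-preserving Borel bijections. Then every injective positive Borel function $t\in\mathbb H$ is rigid.

Indeed, by the Lusin–Souslin theorem every Borel function has the form $\phi\circ t$ with $\phi$ Borel. The measure $t_*\mu$ is locally finite on $(0,\infty)$, so the functions $\phi\circ t$ with $\phi$ Lipschitz and compactly supported in $(0,\infty)$ are dense in $\mathbb H$. For these,
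$$\|g(\phi\circ t)-\phi\circ t\|\le\operatorname{Lip}(\phi)\,\|gt-t\|.$$

To construct such a $t$, partition $\mathcal X$ into Borel sets $\mathcal X_j$ of finite measure. Map $\mathcal X_j$ by a Borel injection into $(a_{j+1},a_j)$, where $a_j$ decreases strictly to zero and $\sum_j a_j^2\mu(\mathcal X_j)<\infty$. Thus one input, independent of both $G$ and $T$, represents every completely continuous operator.

### 5.3 Necessity of the Hypotheses

**A trivial stabiliser is not enough.** Let $\mathbb R\rtimes\mathbb Z_2$ act on $\mathbb C^2$ by $(z_1,z_2)\mapsto(e^{i\tau}z_1,e^{i\sqrt2\tau}z_2)$ and complex conjugation. A vector has trivial stabiliser if $z_1z_2\neq0$ and $(z_1/\bar z_1,z_2/\bar z_2)$ is not of the form $(e^{i\tau},e^{i\sqrt2\tau})$. This holds almost everywhere. However, $\mathcal S$ contains all maps $(z_1,z_2)\mapsto(\omega_1\bar z_1,\omega_2\bar z_2)$ with $|\omega_1|=|\omega_2|=1$, and every vector is fixed by one of them. By Theorem 3, no single vector allows $T_\star$ to be approximated arbitrarily well.

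**Infinitely many components.** Let $G$ be the discrete group of finitely supported permutations of an infinite basis. Let $T$ project onto the even coordinates, and take $M=1$. Let $g_n$ be the cycle $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$. These cycles converge strongly to the shift, so $g_nE(e_n,t)=E(e_1,g_nt)$ converges for every $k$, $t\in\mathbb H^k$ and $E\in\mathcal E_k$. But $g_nT(e_n)$ alternates between $0$ and $e_1$. The error is therefore at least $1/2$, however many inputs are used.

## 6 Conclusion

For Lie groups with finitely many components, about $\sqrt{2d}$ fixed inputs give exact representation of all continuous operators, and we have found the precise worst-case number in each dimension. For general groups, rigidity characterises universality for completely continuous operators, and a restricted defect determines the attainable error.

There are three limitations. The bound $\kappa(d)$ is optimal over groups of dimension $d$, and a particular group may need fewer inputs. The exact representations come with no bound on network size or modulus of continuity. Finally, we treat fixed inputs supplied as separate arguments, and not inputs added to the data.

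## References

- M. Ashman, C. Diaconu, A. Weller, W. Bruinsma and R. E. Turner. Approximately equivariant neural processes. *NeurIPS*, 2024. arXiv:2406.13488.
- T. Berndt and J. Stühmer. Approximate equivariance via projection-based regularisation. arXiv:2601.05028, 2026.
- G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- T. C. Burness, R. M. Guralnick and J. Saxl. On base sizes for algebraic groups. *J. Eur. Math. Soc.* 19, 2017.
- T. C. Burness, M. W. Liebeck and A. Shalev. The length and depth of compact Lie groups. arXiv:1805.09893, 2018.
- G. Cavagnari, G. Savaré and G. E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678, 2023.
- K. de Leeuw and I. Glicksberg. Applications of almost periodic compactifications. *Acta Math.* 105, 1961.
- A. M. Gleason. Spaces with a compact Lie group of transformations. *Proc. Amer. Math. Soc.* 1, 1950.
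- A. Goel, D. Lim, H. Lawrence, S. Jegelka and N. Huang. Any-subgroup equivariant networks via symmetry breaking. *ICLR*, 2026. arXiv:2603.19486.
- F. Hausdorff. Über halbstetige Funktionen und deren Verallgemeinerung. *Math. Z.* 5, 1919.
- G. Hochschild. *The Structure of Lie Groups*. Holden-Day, 1965.
- S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.
- H. Michaeli, H. Maron and D. Soudry. Positional encoding is all you need for scalable equivariance constraint relaxation. *NeurIPS*, 2026. arXiv:2611.05041.
- C. C. Moore. The Mautner phenomenon for general unitary representations. *Pacific J. Math.* 86, 1980.
- N. A. Routledge. A result in Hilbert space. *Quart. J. Math.* 3, 1952.
- W. Ruppert. *Compact Semitopological Semigroups: An Intrinsic Theory*. Lecture Notes in Math. 1079, Springer, 1984.
- T. E. Smidt, M. Geiger and B. K. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. *Phys. Rev. Research* 3, 2021.
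- S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao and B. Blum-Smith. Scalars are universal: equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.
- R. Wang, R. Walters and R. Yu. Approximately equivariant networks for imperfectly symmetric dynamics. *ICML*, 2022.
- G. Warner. *Harmonic Analysis on Semi-Simple Lie Groups I*. Springer, 1972.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A Equivariant Extension Without Averaging

Let $Z$ be a non-empty set with a $G$-action, and let $f\colon Z\to\mathbb H$ be bounded and equivariant. For $w\colon Z\to[0,\infty)$, define
$$\Phi_w(y)=\sup_{z\in Z}\big(\|y-f(z)\|^2-w(z)\big).$$

**Lemma 1** (Weighted centres). *The function $\Phi_w$ has a unique minimiser $\operatorname{cen}(w)$, and*
$$\Phi_w(y)\ge\Phi_w(\operatorname{cen}(w))+\|y-\operatorname{cen}(w)\|^2.\tag{2}$$
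*Moreover, $\|\operatorname{cen}(w)-\operatorname{cen}(w')\|^2\le\sup|w-w'|$ and $\operatorname{cen}(w\circ g^{-1})=g\operatorname{cen}(w)$.*

*Proof.* The function $\Phi_w(y)-\|y\|^2$ is finite, and is a supremum of affine functions with bounded slopes. Hence $\Phi_w$ is continuous and $2$-strongly convex, which gives the minimiser and (2). Apply (2) to $w$ at $\operatorname{cen}(w')$ and to $w'$ at $\operatorname{cen}(w)$. Adding the two inequalities and using $|\Phi_w-\Phi_{w'}|\le\sup|w-w'|$ gives the second claim. The last claim follows from $\Phi_{w\circ g^{-1}}(gy)=\Phi_w(y)$. ∎

**Lemma 2** (Extension). *Let $Z\subseteq\mathbb H^{1+k}$ be non-empty, closed and $G$-invariant. Every continuous equivariant $f\colon Z\to\mathbb H$ extends to an element of $\mathcal E_k$.*

*Proof.* The map $y\mapsto y/(1+\|y\|)$ is an equivariant homeomorphism from $\mathbb H$ onto its open unit ball. It therefore suffices to assume that $f$ takes values in that ball, and to find an extension that does too.

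For $x\notin Z$, put $\rho(x)=\operatorname{dist}(x,Z)$ and
$$w_x(z)=\frac{\min\{5\rho(x),\|x-z\|\}}{\rho(x)}-1,\qquad F(x)=\frac{\operatorname{cen}(w_x)}{1+\rho(x)}.$$
Set $F=f$ on $Z$. Off $Z$, the map $x\mapsto w_x$ is continuous in the supremum norm, and $w_{gx}=w_x\circ g^{-1}$. By Lemma 1, $F$ is equivariant and is continuous off $Z$.

Since $\inf w_x=0$, we have $\Phi_{w_x}\ge0$, so (2) gives $\|y-\operatorname{cen}(w_x)\|^2\le\Phi_{w_x}(y)$. Taking $y=0$ shows that $\|F(x)\|<1$. Now take $y=f(z_0)$ with $z_0\in Z$. The terms with $w_x(z)=4$ are non-positive, so
$$\|f(z_0)-\operatorname{cen}(w_x)\|\le\sup\{\|f(z_0)-f(z)\|:z\in Z,\ \|x-z\|<5\rho(x)\}.$$
Every such $z$ satisfies $\|z-z_0\|<6\|x-z_0\|$. Thus $F(x)\to f(z_0)$ as $x\to z_0$. ∎

## B Proof of Theorem 3

**(1) implies (2).** Let $t$ be rigid. For $v\in\mathbb H$ and $\varepsilon>0$, there is $\delta>0$ such that $\|gt-t\|<\delta$ implies $\|gv-v\|<\varepsilon$. Applying this to $h^{-1}g$ shows that $gt\mapsto gv$ is well defined and uniformly continuous on the orbit $Gt$. Write $s\mapsto V_sv$ for its continuous extension to the norm closure $\overline{Gt}$.

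If $g_nt\to s$, then $g_n\to V_s$ strongly. Hence $V_s$ is a linear isometry in $\mathcal S$, and
$$V_t=I,\qquad V_{gs}=gV_s.$$
On the closed invariant set $Z=\mathbb H\times\overline{Gt}$, define $f(u,s)=V_sT(V_s^*u)$. This map is equivariant, and $f(u,t)=T(u)$.

Let $(u_n,s_n)\to(u,s)$ in $Z$. For every $v$ we have $\langle u_n,V_{s_n}v\rangle\to\langle u,V_sv\rangle$, so $V_{s_n}^*u_n\to V_s^*u$ weakly. If $T$ is completely continuous, then $T(V_{s_n}^*u_n)\to T(V_s^*u)$ in norm, and therefore $f(u_n,s_n)\to f(u,s)$. Lemma 2 extends $f$ to the required $E$.

**The last assertion.** If $V_s$ is surjective, then $\|V_{s_n}^*u_n\|\le\|u_n\|\to\|u\|=\|V_s^*u\|$. The weak convergence above is then norm convergence, so continuity of $T$ is enough.

**(2) implies (3).** The operator $T_\star$ is completely continuous.

**(3) implies (1).** For any $T$, any $E\in\mathcal E_k$ and $\|u\|\le M$, the identity $E(gu,t)=gE(u,g^{-1}t)$ gives
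$$\|T(gu)-gT(u)\|\le2\|T-E(\,\cdot\,,t)\|_M+\|E(u,g^{-1}t)-E(u,t)\|.\tag{3}$$
Suppose $g_nt\to t$, so that also $g_n^{-1}t\to t$. By inequality (3) and the hypothesis, $T_\star(g_nu)-g_nT_\star(u)\to0$ whenever $\|u\|\le M$.

Consider the closed subspace $N=\{v:g_nv\to v\}$. By continuity of $T_\star$, if $u\in N$ and $\|u\|\le M$, then $T_\star(u)\in N$. Thus $e_1=T_\star(0)\in N$. If $e_i\in N$, then $2^{-i}Me_{i+1}=T_\star(Me_i)-e_1\in N$. By induction, $N=\mathbb H$. ∎

## C Proof of Theorem 4

We show that one suitable input reduces $\mathcal S$ to a compact Lie group. Further inputs make the identity component of this group abelian, and two last inputs make the group trivial.

### C.1 Commuting Contractions

For any weakly compact set $\mathcal A$ of contractions,
$$\{t\in\mathbb H^k:At=t\text{ for some }A\in\mathcal A\}\quad\text{is closed.}\tag{4}$$
Indeed, if $A_nt^{(n)}=t^{(n)}\to t$, then any weak cluster point of $(A_n)$ fixes $t$.

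**Lemma 3.** *Let $\mathcal C$ be a weakly compact set of commuting contractions, closed under adjoints. Let $D$ be a Fréchet space continuously and densely embedded in $\mathbb H$. The vectors of $D$ fixed by no element of $\mathcal C\setminus\{I\}$ form a residual subset of $D$.*

*Proof.* For $v\in\mathbb H$, let $R_v$ be the orthogonal projection onto the closed span of the spaces $(I-A)\mathbb H$, over all $A\in\mathcal C$ with $Av=v$. Such $A$ satisfy $A^*v=v$, so $R_vv=0$.

If $B$ and $B^*$ commute with $\mathcal C$, both preserve this span, so $B$ commutes with $R_v$. Apply this first to $B\in\mathcal C$ and then to $B=R_{v'}$. It follows that the projections $R_v$ commute with each other.

Fix $v,w\in D$. For $\lambda\ne\mu$, the product $R_{v+\lambda w}R_{v+\mu w}$ annihilates both $v+\lambda w$ and $v+\mu w$, hence also $w$. The vectors $R_{v+\lambda w}w$, $\lambda\in\mathbb R$, are therefore pairwise orthogonal, and all but countably many vanish. Whenever $R_{v+\lambda w}w=0$, each $A\in\mathcal C$ fixing $v+\lambda w$ satisfies $\langle(I-A)w,w\rangle=0$. Consequently,
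$$U_{w,j}=\{v\in D:\langle(I-A)w,w\rangle<1/j\text{ for all }A\in\mathcal C\text{ with }Av=v\}$$
is dense in $D$. It is open by (4).

Intersect these sets over $j\ge1$ and over a countable set of $w\in D$ that is dense in $\mathbb H$. An element of $\mathcal C$ fixing a vector of the intersection fixes all these $w$, so it is $I$. ∎

### C.2 Smooth Vectors

Dividing $G$ by the kernel of the action increases neither $d$ nor $c$, so we assume that the action is faithful. Let $\mathfrak g$ be the Lie algebra of $G$. For a group, a superscript $0$ denotes the identity component.

Let $D$ be the space of vectors $v$ for which $g\mapsto gv$ is smooth. We use the following standard facts (Warner, 1972, §4.4.1).

- The space $D$ is a $G$-invariant Fréchet space, continuously and densely embedded in $\mathbb H$.
- The formula $Xv=\frac{d}{d\tau}\exp(\tau X)v|_{\tau=0}$ defines a representation of $\mathfrak g$ by continuous skew-symmetric operators on $D$, with $gXg^{-1}=\operatorname{Ad}_gX$.
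- We have $Xv=0$ if and only if $\exp(\mathbb RX)$ fixes $v$. In particular, this representation of $\mathfrak g$ is faithful.

Suppose $YD\subseteq U$ for a finite-dimensional subspace $U\subseteq D$. For $v\in D\cap U^\perp$ and $w\in D$, we have $\langle Yv,w\rangle=-\langle v,Yw\rangle=0$. Writing $P_U$ for the orthogonal projection onto $U$, we obtain
$$Y=YP_U\quad\text{on }D.\tag{5}$$

For a subalgebra $\mathfrak h\subseteq\mathfrak g$, put $\mathfrak h_v=\{Y\in\mathfrak h:Yv=0\}$ and $r(\mathfrak h)=\max_{v\in D}\dim\mathfrak hv$. Call $v\in D$ *$\mathfrak h$-regular* if it attains this maximum.

**Lemma 4.** *The $\mathfrak h$-regular vectors are open and dense in $D$. If $v$ is $\mathfrak h$-regular, then:*

1. *$\mathfrak h_vD\subseteq\mathfrak hv$;*
2. *$\mathfrak h_v$ embeds in $\mathfrak{so}(r(\mathfrak h))$;*
3. *$r(\mathfrak h_v)<r(\mathfrak h)$, provided $\mathfrak h\ne0$.*

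*Proof.* Let $v$ be regular, and choose $X_1,\dots,X_r\in\mathfrak h$ such that the $X_iv$ form a basis of $U=\mathfrak hv$. The Gram determinant of $X_1w,\dots,X_rw$ is continuous in $w\in D$, and is a non-zero polynomial on every line through $v$. This gives openness and density.

Suppose $Y\in\mathfrak h_v$ and $Yw\notin U$ for some $w\in D$. For small $\varepsilon\ne0$, the $r+1$ vectors $X_i(v+\varepsilon w)$ and $\varepsilon^{-1}Y(v+\varepsilon w)=Yw$ are independent. This contradicts maximality and proves part 1.

By (5), restriction to $U$ is injective on $\mathfrak h_v$, which proves part 2. Finally, $\mathfrak h_vw=\mathfrak h_vP_Uw$ for every $w\in D$. This space is zero if $P_Uw=0$. Otherwise it lies in the proper subspace $U\cap(P_Uw)^\perp$ of $U$, by skew-symmetry. This proves part 3. ∎

### C.3 Construction of the Inputs

We use three facts from Lie theory (Hochschild, 1965).

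- A semisimple ideal of a Lie algebra is a direct summand.
- The commutator subgroup of a connected Lie group with Lie algebra $\mathfrak l$ is the connected Lie subgroup with Lie algebra $[\mathfrak l,\mathfrak l]$.
- The commutator subgroup of a compact connected Lie group is compact, connected, and equal to its own commutator subgroup.

**Step 1: the first input.** The subspace
$$\mathfrak f=\{Y\in\mathfrak g:\dim YD<\infty\}$$
is $\operatorname{Ad}(G)$-invariant, hence an ideal. The space $W=\operatorname{span}\mathfrak fD\subseteq D$ is finite-dimensional and $G$-invariant, hence $\mathfrak g$-invariant. By (5), restriction to $W$ embeds $\mathfrak f$ in $\mathfrak{so}(W)$. Thus $\mathfrak s=[\mathfrak f,\mathfrak f]$ is a compact semisimple ideal of $\mathfrak g$. It is therefore also a quotient of $\mathfrak g$, and $\dim\mathfrak s\le c$.

Let $\mathcal S'$ be the weak closure of $G^0$. It is closed under products, adjoints and conjugation by $G$. The set $\mathcal S$ is a finite union of sets $h\mathcal S'$ with $h\in G$. Let $\mathcal C$ consist of the elements of $\mathcal S'$ that commute with $G^0$. These elements commute with all of $\mathcal S'$, so $\mathcal C$ satisfies the hypotheses of Lemma 3.

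By Lemmas 3 and 4 and Baire's theorem, there is a dense set of $t_1\in D$ such that

- $t_1$ is both $\mathfrak g$-regular and $\mathfrak s$-regular;
- no element of $\mathcal C\setminus\{I\}$ fixes $t_1$.

Fix such a vector. Lemma 4(1) gives $\mathfrak g_{t_1}\subseteq\mathfrak f$.

**Step 2: for some $\delta>0$, $\operatorname{Ad}$ is bounded on the symmetric set $\Omega=\{g\in G:\|gt_1-t_1\|<\delta\}$.**

Fix a norm on $\mathfrak g$. If the claim fails, there are $g_n$ with $g_nt_1\to t_1$ and $\|\operatorname{Ad}_{g_n}\|\to\infty$. After passing to a subsequence, there are $X_n\to0$ with $\operatorname{Ad}_{g_n}X_n\to Y\ne0$. For each $\tau\in\mathbb R$,
$$\|g_n\exp(\tau X_n)g_n^{-1}t_1-t_1\|\le2\|g_nt_1-t_1\|+\|\exp(\tau X_n)t_1-t_1\|\to0.$$
Hence $\exp(\tau Y)t_1=t_1$, so $Y\in\mathfrak g_{t_1}\subseteq\mathfrak f$. On the other hand, $G$ acts orthogonally on $W$, so
$$\|Y|_W\|=\lim_n\|(g_nX_ng_n^{-1})|_W\|=\lim_n\|X_n|_W\|=0.$$
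Restriction to $W$ is injective on $\mathfrak f$, so $Y=0$, a contradiction.

**Step 3: every isometry in $\mathcal S$ is surjective, and $K=\mathcal S_{t_1}$ is a compact Lie group.**

Suppose that $g_n\to A$ weakly and that $\operatorname{Ad}_{g_n}^{\pm1}$ are bounded. Along a subsequence, $\operatorname{Ad}_{g_n}\to\alpha\in\operatorname{Aut}(\mathfrak g)$. Take weak limits in $g_n\exp X=\exp(\operatorname{Ad}_{g_n}X)g_n$. The adjoints of $\exp(\operatorname{Ad}_{g_n}X)$ converge strongly, so
$$A\exp X=\exp(\alpha X)A\qquad(X\in\mathfrak g).\tag{6}$$
Taking adjoints and replacing $X$ by $-X$ gives $\exp(X)A^*=A^*\exp(\alpha X)$. Thus $A^*A$ and $AA^*$ commute with $G^0$. Write $A=hB$ with $h\in G$ and $B\in\mathcal S'$. Then $A^*A=B^*B$ and $AA^*=hBB^*h^{-1}$ lie in $\mathcal S'$, so
$$A^*A,\ AA^*\in\mathcal C.\tag{7}$$

Let $V\in\mathcal S$ be an isometry. After multiplying by an element of $G$, we may assume $V\in\mathcal S'$. Choose $g_n\to V$ weakly, hence strongly. For some $N$, we have $g_N^{-1}g_n\in\Omega$ for all $n\ge N$. By Step 2, $\operatorname{Ad}_{g_n}^{\pm1}$ are bounded. By (7), $VV^*$ commutes with $V$, so
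$$VV^*=V^*V(VV^*)=V^*(VV^*)V=I.$$
Thus $V$ is surjective.

Now let $A\in K$, and choose $g_n\to A$ weakly. Then $g_nt_1\to t_1$, so eventually $g_n\in\Omega$, and (6) and (7) apply. Both $A^*A$ and $AA^*$ fix $t_1$, so both equal $I$. Therefore $K$ is a group of orthogonal operators. The weak and strong topologies agree on such operators, so $K$ is a compact topological group.

By faithfulness, (6) determines $\alpha=\alpha_A$ uniquely for $A\in K$. The map $A\mapsto\alpha_A$ is a homomorphism. It has bounded image by Step 2 and closed graph by (6), so it is continuous. It is injective on $K\cap\mathcal S'$, since an element of its kernel there belongs to $\mathcal C$ and fixes $t_1$.

The closed subgroup $K\cap\mathcal S'$ has finite index in $K$: if $hB,hB'\in K$ with $B,B'\in\mathcal S'$, then $(hB)^{-1}hB'=B^*B'\in\mathcal S'$. Hence $A\mapsto\alpha_A$ has finite kernel. By the Peter–Weyl theorem, we can add a finite-dimensional representation that is faithful on this kernel. So $K$ is a compact Lie group. We also obtain
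$$K^0\subseteq\mathcal S',\qquad A\mapsto\alpha_A\text{ embeds }K^0\text{ in }L:=\overline{\operatorname{Ad}(G^0)}\subseteq\operatorname{Aut}(\mathfrak g).\tag{8}$$

**Step 4: counting the next inputs.** Put $\mathfrak s_0=\mathfrak s$ and $\mathfrak s_j=(\mathfrak s_{j-1})_{t_j}$. For $j\ge2$, choose $t_j$ from the dense set of $\mathfrak s_{j-1}$-regular vectors. Stop at the first $m\ge1$ for which $\mathfrak s_m$ is abelian. This happens because the dimension drops at every step where $\mathfrak s_{j-1}\ne0$. We claim that
$$m+2\le\max\{3,\kappa(c)\}.\tag{9}$$

This is clear for $m=1$. For $m\ge2$, write $r_j=r(\mathfrak s_{j-1})=\dim\mathfrak s_{j-1}-\dim\mathfrak s_j$. By Lemma 4, $r_1>\dots>r_{m-1}$, and the non-abelian algebra $\mathfrak s_{m-1}$ embeds in $\mathfrak{so}(r_{m-1})$. This forces $r_{m-1}\ge3$. It also forces $\dim\mathfrak s_{m-1}\ge3$, because compact Lie algebras of smaller dimension are abelian. Therefore
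$$c\ge\dim\mathfrak s=\dim\mathfrak s_{m-1}+\sum_{j=1}^{m-1}r_j\ge3+\sum_{i=3}^{m+1}i=\binom{m+2}2,$$
which proves (9).

**Step 5: the compact Lie group $K_m=\mathcal S_{(t_1,\dots,t_m)}\subseteq K$ has abelian identity component.**

Step 4 concerns stabilisers in $G$, whereas $K_m$ need not lie in $G$. We show that the commutator subgroup $Q=[K_m^0,K_m^0]$ does.

First, $[L,L]\subseteq\operatorname{Ad}(G^0)$. Indeed, the Lie algebra $\mathfrak l$ of the connected group $L$ consists of derivations $\partial$ of $\mathfrak g$, and $[\partial,\operatorname{ad}X]=\operatorname{ad}(\partial X)$. So $\operatorname{Ad}(G^0)$ acts trivially by conjugation on $\mathfrak l/\operatorname{ad}\mathfrak g$. By density, $L$ does too. Differentiating gives $[\mathfrak l,\mathfrak l]\subseteq\operatorname{ad}\mathfrak g$, as required.

By (8), each $A\in Q$ thus has $\alpha_A=\operatorname{Ad}_g$ for some $g\in G^0$. By (6), $A=gC$ with $C\in\mathcal C$ orthogonal. The commutator of two such elements $gC$ and $g'C'$ equals the commutator of $g$ and $g'$. Since $Q=[Q,Q]$, it follows that, as groups of operators,
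$$Q\subseteq J:=\{g\in G^0:gt_j=t_j\text{ for }j\le m\}.$$

The Lie algebra $\mathfrak j$ of $J$ lies in $\mathfrak g_{t_1}\subseteq\mathfrak f$. Hence $[\mathfrak j,\mathfrak j]\subseteq\mathfrak s\cap\mathfrak j=\mathfrak s_m$, which is abelian. So $J^0$ is solvable. It has countable index in $J$, because $G$ is second countable.

The closure of $Q\cap J^0$ in the compact group $Q$ is therefore a solvable subgroup of countable index. By Baire's theorem it is open, and by connectedness it equals $Q$. Thus $Q$ is solvable and equal to its own commutator subgroup, so it is trivial.

**Step 6: the last two inputs.** Apply Lemma 3 to the commutative compact group $K_m^0$, with $D=\mathbb H$. It gives a dense set of vectors $t_{m+1}$ fixed by no non-identity element of $K_m^0$. The group $\mathcal S_{(t_1,\dots,t_{m+1})}$ then injects into $K_m/K_m^0$, so it is finite. The fixed spaces of its non-identity elements are finitely many proper closed subspaces. Any $t_{m+2}$ outside their union makes $(t_1,\dots,t_{m+2})$ rigid, by Proposition 1.

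### C.4 Completion of the Proof

**Part 2.** Each input above was chosen from a dense subset of $\mathbb H$, given the earlier ones, and appending inputs preserves rigidity. By (9), rigid tuples are dense in $\mathbb H^k$ for $k\ge\max\{3,\kappa(c)\}$. They form a $G_\delta$ set by (4), since $\mathcal S\setminus\{I\}$ is the countable union of the compact sets
$$\{A\in\mathcal S:\langle(I-A)e_i,e_i\rangle\ge1/j\}.$$
By Step 3 and Theorem 3, each rigid tuple represents every continuous operator.

**Part 1.** For $d\ge3$, we have $\kappa(d)\ge\max\{3,\kappa(c)\}$, so part 2 applies. In the remaining cases, only density of the rigid tuples needs a new argument.

If $d=0$, then $\mathcal S=G$ is finite. One input outside finitely many proper closed subspaces is rigid, and $\kappa(0)=1$.

If $d\in\{1,2\}$, there are two possibilities. Either $\mathfrak g$ is abelian and $L$ is trivial, or $\mathfrak g$ has a basis $X,Y$ with $[X,Y]=Y$. In the second case, the automorphisms of $\mathfrak g$ are $X\mapsto X+bY$, $Y\mapsto aY$ with $a\ne0$. They form the affine group of the line, which has no non-trivial compact connected subgroup. In both cases, (8) shows that $K$ is finite. A second input outside finitely many proper closed subspaces then gives a rigid pair, and $\kappa(1)=\kappa(2)=2$.

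**Part 3.** Let $n=\kappa(d)$ and $q=d-\binom n2$. Let $O(n)\times SO(2)^q$ act blockwise on the first $n+2q$ basis vectors, and trivially on the others. This is a faithful action of a compact Lie group of dimension $d$, and Theorem 2(2) supplies the required operator. ∎

## D Proof of Theorem 5

**Lower bound.** In inequality (3), take the supremum over $\|u\|\le M$ and $\|gt-t\|\le\delta$. As $\delta\downarrow0$, the last term tends to zero, because $E$ is uniformly continuous on bounded sets. Thus $\Delta(T;t)\le2\operatorname{err}(T;t)$.

**Upper bound.** Let $\mathbb B$ be the closed ball of radius $M$, and let $\omega$ be the modulus of continuity of $T$ on $\mathbb B$. A uniformly continuous map on a ball is bounded, so $R=\|T\|_M$ is finite.

Let $G$ act on $Z=G\times\mathbb B$ by left multiplication in the first factor, and put $f(g,v)=gT(v)$. Given $\eta>0$, define, for $x\in\mathbb H^{1+k}$,
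$$w_x(g,v)=\frac{4R^2}{\eta}\|x-(gv,gt)\|,\qquad E(x)=\operatorname{cen}(w_x).$$
By Lemma 1, $E$ is equivariant and globally $\frac12$-Hölder.

Fix $x=(u,t)$ with $u\in\mathbb B$, and let
$$F=\{gT(v):(g,v)\in Z,\ \|x-(gv,gt)\|\le\eta\}.$$
If $(g,v)$ and $(h,v')$ both satisfy this constraint, then $a=h^{-1}g$ satisfies $\|at-t\|\le2\eta$ and $\|av-v'\|\le2\eta$. Hence
$$\|gT(v)-hT(v')\|\le\|aT(v)-T(av)\|+\|T(av)-T(v')\|\le\Delta_{2\eta}(T;t)+\omega(2\eta)=:\beta.$$

Jung's theorem in Hilbert space states that a set of diameter at most $\beta$ lies in a closed ball of radius $\beta/\sqrt2$ (Routledge, 1952). Let $y$ be the centre of such a ball for $F$. Projecting $y$ onto the ball of radius $R$ about the origin does not increase its distance to any point of $F$, so we may assume $\|y\|\le R$.

In $\Phi_{w_x}(y)$, the terms satisfying the constraint are at most $\beta^2/2$. The other terms are non-positive, because their weights are at least $4R^2$. The pair consisting of the identity and $u$ has weight zero, so
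$$\|E(u,t)-T(u)\|^2\le\Phi_{w_x}(E(x))\le\Phi_{w_x}(y)\le\beta^2/2.$$
This bound is uniform in $u$. Letting $\eta\downarrow0$ gives $\operatorname{err}(T;t)\le\Delta(T;t)/\sqrt2$.

**Sharpness.** Take $T\equiv e_1$ and $t=0$. If $G$ fixes no non-zero vector, then $E(0,0)=0$ for every equivariant $E$, so $\operatorname{err}(T;t)=1$. For $G=\{\pm I\}$, we have $\Delta(T;t)=2$. For the group of permutations of an infinite orthonormal basis, we have $\Delta(T;t)=\sqrt2$. Both constants are therefore attained. ∎
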